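# The price of shirking in adaptive testing: Tight bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time a principal loses when the agent taking an adaptive test can fail tasks on purpose. We use the model of Deb and Stewart (2018) and maintain their condition that good types are at least as able as bad types at every task. We construct environments in which a two-stage test classifies a full-effort agent almost perfectly, while every test of the same length is almost worthless against a strategic agent. We then determine the worst-case delay. Suppose there are $T$ periods and at most $I$ types, and $m=\min\{T,I\}$ is large. Matching the optimal full-effort payoff up to a fixed additive tolerance can require lengthening the test by a factor of order $\log m$, and a factor of this order always suffices. If the full-effort benchmark has a fixed number $r\ge2$ of stages, the worst-case factor is of order $\log m/\log^{(r)}m$, where $\log^{(r)}$ is the $r$-fold iterated logarithm.

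**Keywords.** Adaptive testing, strategic shirking, multistage tests, lower bounds.

**JEL classification.** C44, D82, D83.

## 1. Introduction

In this paper, we measure the damage that strategic shirking can do to an adaptive test. Such a test uses early outcomes both as evidence about the agent and as a guide to which tasks to assign next. The second use invites manipulation. A weak job candidate may stumble on questions he could have answered in order to draw the interviewer away from the topics he does not know. How much can the principal lose from this behavior? How much longer must she test to undo the loss?

Deb and Stewart (2018), henceforth DS, provide a model in which to ask these questions. A principal assigns tasks over $T$ periods and then passes or fails the agent. The agent knows his type, wants to pass, and can secretly lower his probability of success. The key condition in DS is *group monotonicity*: at every task, every good type is at least as able as every bad type. Under this condition, shirking costs the principal nothing if one task is more informative than all others (their Theorem 2) or if there are only two types (their Theorem 4). Their Example 7 exhibits a loss with three types. These results leave open whether group monotonicity alone keeps the loss small.

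It does not. Theorem 1 gives group monotone environments, with a single good type, in which a two-stage test almost always classifies a full-effort agent correctly. Against a strategic agent, no test of the same length does appreciably better than failing everyone. This holds however adaptive the test is, and it allows for randomization, commitment, and menus.

The loss can, however, be repaired with extra time, and we find how much is needed. Call the worst-case factor by which the test must be lengthened, in order to recover the full-effort payoff up to a fixed additive tolerance, the *price of shirking*. Let $m$ be the smaller of $T$ and the number of types. Under group monotonicity, the price has the following order as $m$ grows.

| Stages in the full-effort benchmark | Price of shirking |
|---|---|
| $1$ | no extra time needed |
| $2$ | $\log m/\log\log m$ |
| $3$ | $\log m/\log\log\log m$ |
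| any fixed $r\ge2$ | $\log m/\log^{(r)}m$ |
| unrestricted | $\log m$ |

Theorem 1 supplies the lower bounds and Theorem 2 the upper bounds. The upper bounds do not depend on the prior, the number of tasks, or the success probabilities, and they are attained by tests in which full effort is optimal for every type. Each additional stage of adaptivity in the benchmark strictly raises the order of the price.

The lower bound rests on *decoys*. A bad type underperforms on some tasks at which he is competent, by exactly as much as he underperforms where he is weak. His extra failures are too sparse to incriminate him, but they destroy the information that the principal needs to choose a follow-up task.

### Related literature

The closest work is DS, whose comparisons between the strategic and full-effort problems consist of conditions for equality and examples of strict inequality. Other models of testing a strategic agent include Perez-Richet and Skreta (2022) on falsification, Hancart (2023) on menus of tests, and Ben-Porath, Dekel, and Lipman (2023) on stochastic evidence. Cetemen and Dilmé (2026) study a continuous-time model with two types in which deterring costly mimicry slows learning. In our model effort is free, and the delay arises because the principal does not know where a bad type is weak.

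A shirking bad type resembles the monotone adversary of Blum and Spencer (1995) and Feige and Kilian (2001), who may alter the data only in a seemingly helpful direction. Moitra, Perry, and Wein (2016) show that such an adversary shifts the threshold for community detection. Larsen, Pabbaraju, and Shetty (2026) show that one can degrade several optimal learning algorithms. We give matching bounds, against all procedures, for a class of problems of sequential choice of experiments.

Our proofs borrow several ideas. The upper bound uses the sequential test of Wald (1945) and the division of effort across geometric scales due to Levin (1987). Both bounds involve a search for rare weaknesses, as in the biased coin problem of Chandrasekaran and Karp (2014). Jamieson, Haas, and Recht (2016) solve that problem with unknown parameters up to logarithmic factors. The analysis of the likelihood ratio of a sparse mixture follows the approach of Ingster (1997), inequality (8) is a weak form of a known chain rule for Hellinger distance (Jayram 2009), and we reduce the number of types by sampling, as in Lipton and Young (1994). Iterated logarithms also appear in Agarwal, Agarwal, Assadi, and Khanna (2017), where they measure the cost of limiting a learner to $r$ rounds. Here the principal who faces the strategic agent has no limit on rounds.

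## 2. Model

The model is that of DS. Logarithms are natural unless a base is indicated.

### Environments

An *environment* consists of a finite set $Q$ of tasks, a finite list of types $\theta_i:Q\to(0,1)$, a prior $\pi$, and a cutoff $i^*$. Types with $i\le i^*$ are good and the rest are bad. The agent (he) knows his type, and the principal (she) does not. When assigned task $q$, type $\theta_i$ privately chooses a costless effort $e\in[0,1]$ and succeeds with probability $e\,\theta_i(q)$. Both players see the outcome.

The environment is *group monotone* if $\theta_i(q)\ge\theta_j(q)$ for all $q$ and all $i\le i^*<j$.

### Tests

A deterministic test of length $T$ assigns at most $T$ tasks, each chosen as a function of earlier outcomes. It then issues a verdict in $[0,1]$, which is the probability of passing. Tasks may be repeated. A *test* $\rho$ is a distribution over deterministic tests. The principal commits to $\rho$, and the agent does not observe the draw.

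### Payoffs

The agent chooses effort as a function of the history and the current task so as to maximize his probability of passing. Let $v_i(\rho)$ be this maximum for type $\theta_i$. The principal receives $1$ from passing a good type, $-1$ from passing a bad type, and $0$ from failing the agent. Her value with $N$ periods is

$$V(N)=\sup_{\rho\text{ of length }N}\Big[\sum_{i\le i^*}\pi_iv_i(\rho)-\sum_{j>i^*}\pi_jv_j(\rho)\Big].$$

## 3. Benchmark: Full-effort tests with $r$ stages

For any function $\theta:Q\to(0,1)$, whether or not it is one of the types, let $p_\theta(\rho)$ be the probability that an agent with ability $\theta$ passes $\rho$ under full effort.

A deterministic test has *$r$ stages* if it consists of $r$ consecutive, possibly empty, blocks, and the list of tasks in each block is determined by the outcomes of earlier blocks. A random test has $r$ stages if it is a mixture of such tests. We write $r=\infty$ when there is no restriction. Define

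$$W_r(T)=\sup_{\rho\text{ of length }T\text{ with }r\text{ stages}}\Big[\sum_{i\le i^*}\pi_ip_{\theta_i}(\rho)-\sum_{j>i^*}\pi_jp_{\theta_j}(\rho)\Big].$$

Thus $W_\infty(T)$ is the value of the optimal full-effort test of DS.

The *price of shirking* $R_r(T,I,\varepsilon)$ is $N/T$, where $N$ is the least integer such that $V(N)\ge W_r(T)-\varepsilon$ in every group monotone environment with at most $I$ types. Throughout, $m=\min\{T,I\}$ and

$$\Lambda_\infty(m)=\log m,\qquad \Lambda_r(m)=\frac{\log m}{\log^{(r)}m}\quad\text{for }2\le r<\infty .$$

## 4. Monotone tests

The tests that we use to restore incentives share a simple property. An *item* is one attempt at a specified task. A deterministic test is *monotone* if there are a finite list of items and a nondecreasing function $f$ of their outcomes (with success ranked above failure) such that:

(i) the test assigns distinct items from the list, one at a time; and

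(ii) for every vector $x$ of outcomes, if the assigned items turn out as in $x$, the verdict is $f(x)$.

A random test is monotone if it is a mixture of monotone tests. A monotone test may be adaptive and may leave most items unassigned. Running several monotone tests in sequence and applying a nondecreasing function to their verdicts gives another monotone test.

**Lemma 1.** *In a monotone test $\rho$, full effort is optimal for every type, and $p_\theta(\rho)$ is nondecreasing in $\theta$.*

Under group monotonicity, the *reference ability*

$$\tau(q)=\min_{i\le i^*}\theta_i(q)$$

lies below every good type and above every bad type. On a fixed list of tasks, the likelihood ratio of a good type against $\tau$ is therefore nondecreasing in the outcomes, and that of a bad type is nonincreasing. It follows that some optimal full-effort verdict for the list is nondecreasing. By Lemma 1, $V(T)\ge W_1(T)$, which is the first row of the table.

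## 5. Shirking and test length

### 5.1 *The lower bound*

The following example describes the two-stage case of our construction informally. The constants and the proof are in the Appendix.

**Example 1.** There is one good type, who succeeds with probability $1/2$ at every task. There are $n$ *screening tasks*. A bad type has a sparse random set of them, divided at random into *weaknesses* and *decoys*. His ability is $(1-2^{-k})/2$ at his weaknesses and $1/2$ at all other screening tasks. The scale $k$ is drawn from a range of order $\log n$ values. The set has size of order $a4^k$, where $a$ is of order $\log\log n$.

For every pattern $y$ of outcomes on the screening tasks, there is also a *follow-up task*. A bad type is slightly less able than the good type at this task if $y$ shows markedly worse performance on his weaknesses than on his decoys. Otherwise he is just as able.

With a full-effort agent, the principal assigns each screening task once, and then assigns the follow-up task for the observed pattern $n$ times. Whatever the scale, the pattern is likely to lead to a task that exposes the bad type.

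Now suppose the bad type shirks on his decoys so that they look like weaknesses. The screening outcomes then say nothing about which is which, and any follow-up task that the principal picks is unlikely to expose him. She could instead search for a weakness by repeating screening tasks. But each scale calls for a different number of repetitions, and covering all scales takes time of order $(n\log n)/a$. ◊

We can now state our main result.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and $r\in\{2,3,\dots\}\cup\{\infty\}$. There are $c>0$ and $m_0$, depending only on $\varepsilon$ and $r$, with the following property. Whenever $m=\min\{T,I\}\ge m_0$, there is a group monotone environment with at most $I$ types, including a single good type of prior probability $1/2$, in which*

$$W_r(T)\ge\tfrac12-\varepsilon\qquad\text{and}\qquad V(N)\le\varepsilon\quad\text{for every }N\le c\,T\Lambda_r(m).$$

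*If $I\ge T^{11}$, all abilities can be taken to lie in $[1/4,1/2]$.*

In these environments, a principal who knew the type would earn $1/2$, and one who did not test would earn $0$. Taking $N=T$ shows that shirking can remove nearly the whole value of testing. In particular, if the assumption of a most informative task is dropped from Theorem 2 of DS, no positive fraction of the full-effort payoff can be guaranteed.

To see the role of additional stages, note that the parameter $a$ in Example 1 must balance two concerns. If it is large, weaknesses are easy to find directly. If it is small, the principal can guess a follow-up task that works, because the chance of a correct guess declines only exponentially in $a$. With more stages, the first screening can point to a second screening whose parameter is exponentially larger, and so on. Guessing through the entire chain is then hopeless even though the first screening reveals little. With $r$ stages, $a$ can be of order $\log^{(r)}n$. With no limit on stages, it can be constant.

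### 5.2 *A matching upper bound*

The next result shows that, up to constant factors, no group monotone environment is worse.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$ and $r\in\{2,3,\dots\}\cup\{\infty\}$. There are $C$ and $m_0$, depending only on $\varepsilon$ and $r$, with the following property. Suppose the environment is group monotone with at most $I$ types, and $m=\min\{T,I\}\ge m_0$. For every $r$-stage test $\rho$ of length $T$, there is a monotone test $\rho'$ of length at most $CT\Lambda_r(m)$ such that*

$$v_i(\rho')\ge p_{\theta_i}(\rho)-\varepsilon\quad\text{for all }i\le i^*,\qquad v_j(\rho')\le p_{\theta_j}(\rho)+\varepsilon\quad\text{for all }j>i^*.$$

The proof compares each type with the reference ability $\tau$. If $\rho$ treats a bad type much worse than $\tau$, then the tasks that $\rho$ would assign to $\tau$ must carry some information about that type. The principal samples these tasks and turns them into *drills*, in which a task is repeated until the agent's record on it is good enough. He passes if he clears every drill before a deadline, so failure can only hurt him. She uses a logarithmic number of standards for clearing a drill because she does not know how severe his weaknesses are.

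With finitely many stages there is a further saving. If the tasks carry much information about a type, the drills are faster. If they carry little, then $\rho$ cannot learn enough in $r-1$ stages to tailor its last block closely to him, and she can afford to guess the relevant block.

**Corollary 1.** *For fixed $\varepsilon\in(0,1/2)$ and $r\in\{2,3,\dots\}\cup\{\infty\}$,*

$$R_r(T,I,\varepsilon)=\Theta\big(\Lambda_r(m)\big)\qquad\text{as }m=\min\{T,I\}\to\infty .$$

*Proof.* For the upper bound, average the inequalities in Theorem 2 with respect to the prior. For the lower bound, apply Theorem 1 with a tolerance $\varepsilon'$ such that $2\varepsilon'<1/2-\varepsilon$. □

## 6. Discussion

### 6.1 *Menus and commitment*

Theorem 1 continues to hold if the agent chooses from a menu of tests. Every bad type can select the test chosen by the single good type, so the menu is worth no more than that test (this is Theorem 6 of DS). The bound on $V(N)$ also applies to a principal who cannot commit, since one who can is free to commit to any equilibrium strategy. Theorem 2 uses commitment and randomization, but no menu.

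### 6.2 *The role of group monotonicity*

Without group monotonicity, no amount of extra time need suffice. Take one task and two equally likely types, where the good type has ability $1/4$ and the bad type has ability $3/4$. Then $W_1(T)\to1/2$. However, $V(N)=0$ for all $N$, because the bad type can imitate the good one. This is the argument behind Theorem 3 of DS.

### 6.3 *Scope of the bounds*

Our bounds concern the worst case at a fixed tolerance. The environment in Theorem 1 depends on $T$ and $I$ and has many tasks, and we have not tried to optimize the constants or their dependence on $\varepsilon$ and $r$. We also bound only the harm from shirking. As DS show, there are environments in which the principal benefits from it.

## Appendix: Proofs

We write $x^+=\max\{x,0\}$. Notation introduced in the proof of one theorem is local to that proof.

### Proof of Lemma 1

Condition on the deterministic test that is drawn, and attach an independent uniform random variable on $[0,1]$ to each item. Let an item with task $q$, attempted with effort $e$, succeed if its variable is at most $e\,\theta(q)$. This generates the correct distribution of play under every strategy.

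Let $x$ be the vector of outcomes under full effort. Given any strategy, let $x'$ equal the realized outcomes on the assigned items and equal $x$ elsewhere. Then $x'\le x$, and the verdict is $f(x')\le f(x)$. Hence full effort is optimal. The second claim holds because $x$ is nondecreasing in $\theta$. □

### Proof of Theorem 1

We first define a distribution over bad types and show that a short test detects them under full effort (Lemma 2). We then show that decoys defeat every test that is not much longer (Lemma 3). Finally, we sample a small number of types and account for the good type's strategy. Throughout, $m$ is sufficiently large given $\varepsilon$ and $r$.

*Parameters.* Let $n$ be the largest power of $2$ such that $2n\le T$ and $n^{11}\le I$. Then $m^{1/12}\le n\le m$. Put

$$b=\Big\lfloor\frac{T}{2n}\Big\rfloor\ge\frac T{4n},\qquad \lambda=1-2^{-1/b}\le\min\Big\{\frac12,\frac1b\Big\},\qquad K=\Big\lfloor\frac{\log n}{10}\Big\rfloor .$$

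Let $a=3\log^{(r)}n$ if $r$ is finite, and $a=5+\log(1/\varepsilon)$ if $r=\infty$. Let $\bar a=3\log\log n$. In both cases $5+\log(1/\varepsilon)\le a\le\bar a$. Define

$$a_0=0,\qquad a_1=a,\qquad a_{s+1}=\min\{e^{a_s/2},\bar a\}\quad\text{for }s\ge1,$$

and let $S$ be the first index with $a_S=\bar a$.

Since $e^{x/2}\ge x+4$ for $x\ge5$, we have $a_s\ge a+4(s-1)$ for $1\le s<S$. Consequently $2^S\le\log n$, and

$$\sum_{s=1}^Se^{-a_s}\le3e^{-a},\qquad \sum_{s=1}^S4^sa_se^{-a_{s-1}}\le4a+16e^{-a/2}\sum_{j\ge0}(4/e^2)^j\le5a. \tag{1}$$

The second bound uses $a_se^{-a_{s-1}}\le e^{-a_{s-1}/2}$ for $s\ge2$.

If $r$ is finite, induction gives $a_s\ge3\log^{(r-s+1)}n$ for $1\le s\le r-1$, because $x^{3/2}\ge3x$ for large $x$. Hence $S\le r-1$. Finally, set

$$n_s=\frac{n}{2^s},\qquad p_{s,k}=\frac{1024\,a_s4^k}{n_s},\qquad \gamma=\sqrt{\frac{32a}{n}}\le\frac12 .$$

Since $4^K\le n^{1/6}$, for all $s\le S$ and $k\le K$ we have

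$$p_{s,k}\le\tfrac12,\qquad 2p_{s,k}\sqrt{n_s}+4p_{s,k}^2n_s\le n^{-1/4}. \tag{2}$$

*Tasks.* For $1\le s\le S+1$, an *address* of level $s$ is a tuple $u=(y_1,\dots,y_{s-1})$ with $y_j\in\{-1,1\}^{n_j}$. The only address of level $1$ is the empty tuple. Each address $u$ of level $s\le S$ has $n_s$ tasks $(u,\ell)$, indexed by *positions* $\ell=1,\dots,n_s$. Each address of level $S+1$ has one task. There are at most $n2^n$ tasks in all.

*Profiles.* A *profile* is $\omega=(\omega_1,\dots,\omega_S)$, where $\omega_s=(k_s,z_s)$. Under the distribution $\mu$, the components $\omega_s$ are independent and $k_s$ is uniform on $\{1,\dots,K\}$. Given $k_s$, the vector $z_s\in\{-1,0,1\}^{n_s}$ has independent coordinates, equal to each of $1$ and $-1$ with probability $p_{s,k_s}/2$. Let $U_s$ be its support. Coordinates equal to $1$ are weaknesses, and those equal to $-1$ are decoys.

A vector $y\in\{-1,1\}^{n_s}$ *matches* $z_s$ if

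$$\langle y,z_s\rangle>\sqrt{2a_s|U_s|}.$$

An address $(y_1,\dots,y_{s-1})$ is *live* if each $y_j$ matches $z_j$. The *true deficit* $d_\omega(q)$ is defined as follows:

- it is $2^{-k_s}$ if $q=(u,\ell)$, where $u$ is a live address of level $s\le S$ and $z_{s,\ell}=1$;
- it is $\gamma$ if $q$ is the task at a live address of level $S+1$;
- it is $0$ otherwise.

The *displayed deficit* $D_\omega(q)$ is defined in the same way, with the condition $z_{s,\ell}\ne0$ in place of $z_{s,\ell}=1$. Thus $0\le d_\omega\le D_\omega\le1/2$.

The good type has ability $\lambda$ at every task. A bad type with profile $\omega$ has ability $\lambda(1-d_\omega(q))$. Group monotonicity holds. If $I\ge T^{11}$, then $b=1$ and $\lambda=1/2$, so all abilities lie in $[1/4,1/2]$.

**Lemma 2.** *There is a test of length $T$ with $S+1$ stages such that, under full effort, the good type fails with probability at most $e^{-a}$, and a bad type drawn from $\mu$ passes with probability at most $10e^{-a}$.*

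*Proof.* To *score* a task, assign it $b$ times, and record $1$ if every attempt fails and $-1$ otherwise. At ability $\lambda(1-d)$, the expected score is

$$2(1-\lambda+\lambda d)^b-1=\big(1+d(2^{1/b}-1)\big)^b-1 .$$

This is $0$ when $d=0$, and is always at least $d\log2\ge d/2$.

In stage $s\le S$, score each task at the address $(y_1,\dots,y_{s-1})$, and let $y_s$ be the vector of scores. In stage $S+1$, score the task at $(y_1,\dots,y_S)$ a total of $n$ times. Fail the agent if these $n$ scores sum to at least $n\gamma/4$. The test uses at most $2bn\le T$ periods.

By Hoeffding's inequality, the good type fails with probability at most $e^{-n\gamma^2/32}=e^{-a}$. Likewise, a bad type whose final address is live passes with probability at most $e^{-a}$.

Suppose the address reached in stage $s\le S$ is live. This event is independent of $\omega_s$. Condition on $k_s=k$, and let $\bar U=1024a_s4^k$ be the expected size of $U_s$. By the Chernoff bounds, except with probability $e^{-\bar U/3}+e^{-\bar U/16}\le2e^{-a_s}$, we have $|U_s|\le2\bar U$ and there are at least $\bar U/4$ weaknesses.

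For such a $z_s$, the sum $\langle y_s,z_s\rangle$ has at most $2\bar U$ independent terms in $\{-1,1\}$. Its mean is at least $\bar U2^{-k}/8=4\sqrt{a_s\bar U}$, whereas the matching threshold is at most $2\sqrt{a_s\bar U}$. By Hoeffding's inequality, $y_s$ fails to match with probability at most $e^{-a_s}$.

The final address is therefore live except with probability $3\sum_se^{-a_s}$, which is at most $9e^{-a}$ by (1). □

Next consider an auxiliary statistical problem with no effort choice. Under $P_0$, each attempt succeeds with probability $1/2$. Under $P_\omega$, an attempt at $q$ succeeds with probability $(1-D_\omega(q))/2$. Let $q_t$ be the task in period $t$, and let $\xi_t$ be $1$ after a failure and $-1$ after a success. The likelihood ratio of a terminal history $h$ is

$$L_\omega(h)=\prod_t\big(1+D_\omega(q_t)\xi_t\big).$$

**Lemma 3.** *There is $c_0>0$, depending only on $\varepsilon$, such that the following holds with $N_0=\lfloor c_0n\log n/a\rfloor$. For every deterministic test of length $N_0$ with verdict function $f$,*

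$$\mathbb E_0\big[f(h)\,\mathbb E_\mu\min\{L_\omega(h),n^3\}\big]\ge\mathbb E_0f(h)-\varepsilon/2 .$$

*Proof.* Take $c_0\le1/32$, so that $\gamma^2N_0\le\log n$. Write $L_\omega=L_1\cdots L_{S+1}$, where $L_s$ collects the periods in which a task of level $s$ is assigned. Let $G_s$ be the sum of $D_\omega(q_t)^2$ over those periods, and let $N_s$ be the number of those periods in which the address is live. For $s\le S$, let $\chi_s$ be the indicator of the event $G_s\le2^{-s}\log n$.

Let $P^s$, with expectation $\mathbb E^s$, be the law with density $L_1\cdots L_s$ relative to $P_0$. It describes an agent who displays deficits only at levels up to $s$. Define

$$F_s=\mathbb E_\mu\mathbb E^s[f\chi_1\cdots\chi_s]\qquad\text{for }0\le s\le S,$$

so that $F_0=\mathbb E_0f$.

*Step 1: Live addresses are rarely reached.* We claim that

$$\mathbb E_\mu\mathbb E^{s-1}N_s\le e^{-a_{s-1}}N_0\qquad\text{for }1\le s\le S+1. \tag{3}$$

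This is trivial for $s=1$. For $s\ge2$, the law $P^{s-1}$ depends only on $\omega_1,\dots,\omega_{s-2}$, $k_{s-1}$, and $U_{s-1}$, because weaknesses and decoys have the same displayed deficit. Given these variables, the signs of $z_{s-1}$ on its support are independent fair signs, and they are independent of the history. By Hoeffding's inequality, any fixed vector matches $z_{s-1}$ with probability at most $e^{-a_{s-1}}$. (No vector matches if $U_{s-1}$ is empty.) Summing over periods proves (3).

*Step 2: Few scales can be searched.* Fix $s\le S$ and $\omega_1,\dots,\omega_{s-1}$. This determines the live addresses of level $s$. Let $\mathcal T_\ell$ be the set of periods in which position $\ell$ is assigned at one of these addresses, and put

$$X_\ell(t)=\sum_{t'\in\mathcal T_\ell,\ t'\le t}\xi_{t'},\qquad X_\ell^*=\max_{0\le t\le N_0}X_\ell(t).$$

Under $P^{s-1}$, the process $X_\ell$ is a martingale whose terminal second moment is $\mathbb E^{s-1}|\mathcal T_\ell|$. Doob's inequality gives $\sum_\ell\mathbb E^{s-1}(X_\ell^*)^2\le4\,\mathbb E^{s-1}N_s$.

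Call position $\ell$ *$k$-deep* if $X_\ell^*\ge2^k$, and let $M_k$ be the number of $k$-deep positions. Since $\sum_{k\ge1:\,2^k\le x}4^k\le4x^2/3$,

$$\sum_{k=1}^K4^k\,\mathbb E^{s-1}M_k\le\frac{16}3\,\mathbb E^{s-1}N_s. \tag{4}$$

*Step 3: Adding one level changes little.* Keep $\omega_1,\dots,\omega_{s-1}$ fixed. For each history, let $Z_k$ be the average of $L_s\chi_s$ over $z_s$ given $k_s=k$. Since $0\le f\chi_1\cdots\chi_{s-1}\le1$,

$$F_{s-1}-F_s\le\mathbb E_\mu\Big[\frac1K\sum_{k=1}^K\mathbb E^{s-1}(1-Z_k)^+\Big]. \tag{5}$$

Fix $k$ and write $p=p_{s,k}$. Let $Y_\ell$ be the product of $1+2^{-k}\xi_t$ over $t\in\mathcal T_\ell$, stopped as soon as $X_\ell$ reaches $2^k$. Because $1+x\le e^x$, we have $0<Y_\ell\le e$.

Under $P^{s-1}$, the $Y_\ell$ are terminal values of martingales that start at $1$, and no two of these martingales move in the same period. They are therefore uncorrelated, each with mean $1$ and variance at most $4$. Put

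$$\tilde Z=\prod_\ell(1-p+pY_\ell).$$

Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain

$$(1-\tilde Z)^+\le(-\log\tilde Z)^+\le p\Big|\sum_\ell(Y_\ell-1)\Big|+4p^2n_s .$$

By (2), $\mathbb E^{s-1}(1-\tilde Z)^+\le n^{-1/4}$.

To compare $Z_k$ with $\tilde Z$, fix the history and reweight the distribution of $U_s$ by the density $\prod_{\ell\in U_s}Y_\ell/\tilde Z$. Under the new distribution, position $\ell$ belongs to $U_s$ with probability $pY_\ell/(1-p+pY_\ell)\le3p$. Hence $U_s$ contains a $k$-deep position with probability at most $3pM_k$. Moreover, $G_s=4^{-k}\sum_{\ell\in U_s}|\mathcal T_\ell|$, so by Markov's inequality, $\chi_s=0$ with probability at most $3p\,4^{-k}2^sN_s/\log n$.

If neither event occurs, then $L_s\chi_s=\prod_{\ell\in U_s}Y_\ell$. Thus $Z_k$ is at least $\tilde Z$ times the reweighted probability that neither occurs. Since $(1-xy)^+\le(1-x)^++(1-y)$ for $x\ge0$ and $y\in[0,1]$,

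$$(1-Z_k)^+\le(1-\tilde Z)^++3pM_k+\frac{3p\,4^{-k}2^sN_s}{\log n}.$$

Substitute $p=1024a_s4^k2^s/n$, take expectations, and average over $k$. By (3), (4), and (5), there is an absolute constant $C_0$ such that

$$F_{s-1}-F_s\le n^{-1/4}+C_0\,\frac{4^sa_se^{-a_{s-1}}N_0}{n\log n}.$$

Summing over $s$ and applying (1) gives

$$F_S\ge\mathbb E_0f-Sn^{-1/4}-5C_0c_0. \tag{6}$$

*Step 4: The last level and the truncation.* By the chain rule, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P^S\,\|\,P_\omega)=-\tfrac12\log(1-\gamma^2)\,\mathbb E^SN_{S+1}\le\gamma^2\,\mathbb E^SN_{S+1}.$$

By (3), its $\mu$-average is at most $\gamma^2N_0e^{-\bar a}\le(\log n)^{-2}$. By the inequalities of Pinsker and Jensen, the $\mu$-average of the total variation distance between $P^S$ and $P_\omega$ is at most $1/\log n$.

Let $G=\sum_tD_\omega(q_t)^2$. Under $P_\omega$, the factor $1+D_\omega(q_t)\xi_t$ has conditional mean $1+D_\omega(q_t)^2$, so $L_\omega e^{-G}$ has mean at most $1$. When $\chi_1\cdots\chi_S=1$, we have $G\le\log n+\gamma^2N_0\le2\log n$. Therefore

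$$P_\omega\big(\chi_1\cdots\chi_S=1,\ L_\omega>n^3\big)\le1/n .$$

The left-hand side in the lemma is at least the $\mu$-average of the expectation of $f\,\mathbf 1\{L_\omega\le n^3\}$ under $P_\omega$. By the last two paragraphs, this is at least $F_S-1/\log n-1/n$. The lemma follows from (6) on choosing $c_0$ so that $5C_0c_0\le\varepsilon/4$. □

**Proof of Theorem 1.** Draw $n^{10}$ profiles $\omega^1,\omega^2,\dots$ independently from $\mu$. There are at most $e^{n^3}$ histories of length at most $N_0$. For each such history $h$, Hoeffding's inequality shows that

$$n^{-10}\sum_j\min\{L_{\omega^j}(h),n^3\}\ge\mathbb E_\mu\min\{L_\omega(h),n^3\}-\varepsilon/2$$

except with probability $e^{-\varepsilon^2n^4/2}$. With probability tending to $1$, this inequality holds for all $h$ at once. In addition, by Markov's inequality, the sampled types pass the test of Lemma 2 at an average rate of at most $20e^{-a}$ with probability at least $1/2$.

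Fix a sample with both properties. Let the sampled types be the bad types, sharing prior probability $1/2$ equally. There are at most $n^{10}+1\le I$ types. Because $S+1\le r$,

$$W_r(T)\ge\tfrac12(1-21e^{-a})\ge\tfrac12-\varepsilon .$$

By Lemma 3 and the choice of the sample, every deterministic test of length $N_0$ satisfies

$$n^{-10}\sum_jP_{\omega^j}(\text{pass})\ge P_0(\text{pass})-\varepsilon. \tag{7}$$

By linearity, so does every random test of that length.

Now let $\rho$ be any test of length $N\le\varepsilon TN_0/(8n)$, and let $\sigma$ be an optimal strategy of the good type $\theta_1$. When assigned $q$ after history $h$, let the bad type with profile $\omega$ choose effort

$$\sigma(h,q)\,\frac{1-D_\omega(q)}{1-d_\omega(q)}\in[0,1].$$

He then succeeds with probability $\sigma(h,q)\lambda(1-D_\omega(q))$.

We build a test for the auxiliary problem by simulating $\rho$. When $\rho$ calls for $q$ after $h$, assign $q$ with probability $2\lambda\sigma(h,q)\le1$ and report the outcome to $\rho$. With the remaining probability, assign nothing and report a failure. Issue the verdict of $\rho$, unless more than $N_0$ assignments are needed, in which case stop and fail the agent.

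Apart from this cutoff, the simulation reproduces the good type's play under $P_0$, and the specified play of the bad type under $P_\omega$. The cutoff can only lower passing probabilities. The expected number of assignments needed is at most $2\lambda N\le8nN/T\le\varepsilon N_0$, so the cutoff is triggered with probability at most $\varepsilon$. Applying (7), the average optimal passing probability of the bad types in $\rho$ is at least

$$n^{-10}\sum_jP_{\omega^j}(\text{pass})\ge P_0(\text{pass})-\varepsilon\ge v_1(\rho)-2\varepsilon .$$

Hence $V(N)\le\varepsilon$. Finally, $m^{1/12}\le n\le m$ and the definition of $a$ imply that $\varepsilon TN_0/(8n)\ge cT\Lambda_r(m)$ for some $c>0$ depending only on $\varepsilon$ and $r$. □

### Proof of Theorem 2

All probabilities in this proof are computed under full effort. Constants in $O(\cdot)$ depend only on $\varepsilon$ and $r$, and $m$ is sufficiently large. By adding ignored tasks to the last block, we may assume that $\rho$ always uses exactly $T$ periods.

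For the next two lemmas, let $\tau:Q\to(0,1)$ be arbitrary, and let $\mathcal D$ be a set of at most $I$ ability functions $\theta\le\tau$. A test *screens out* a subset of $\mathcal D$ if it is monotone, $\tau$ passes with probability at least $1-\varepsilon$, and each member of the subset passes with probability at most $\varepsilon$.

Let $w(q)$ be the expected number of times that $\rho$ assigns $q$ to an agent with ability $\tau$, so that $\sum_qw(q)=T$. The squared Hellinger distance between success probabilities $x$ and $y$ is

$$\delta(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}.$$

Write $\delta_\theta(q)=\delta(\theta(q),\tau(q))$. Call $q$ *conspicuous* for $\theta$ if $1-\theta(q)\ge4(1-\tau(q))$. Define

$$H_\theta=\sum_qw(q)\delta_\theta(q),\qquad J_\theta=\sum_{q\text{ conspicuous for }\theta}w(q)(1-\theta(q)).$$

**Lemma 4.** *(i) For $0<\kappa\le T$, the set $\{\theta\in\mathcal D:H_\theta\ge\kappa\}$ can be screened out in*

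$$O\big((T/\kappa)\min\{\log I,\log(2T/\kappa)\}\big)$$

*periods.*

*(ii) For $0<\beta\le1$, the set $\{\theta\in\mathcal D:J_\theta\ge\beta\}$ can be screened out in $O(T/\beta)$ periods.*

*Proof.* For the bound involving $I$, draw $j=\lceil(T/\kappa)\log(I/\varepsilon)\rceil$ tasks independently from the distribution $w/T$. Let $L_\theta$ be the likelihood ratio of $\theta$ against $\tau$ on these tasks. Pass the agent if $L_\theta<1$ for every $\theta$ in the set. This test is monotone, and

$$\mathbb E_\tau\sqrt{L_\theta}=(1-H_\theta/T)^j\le\varepsilon/I .$$

This quantity bounds both $P_\tau(L_\theta\ge1)$ and $P_\theta(L_\theta<1)$. A union bound shows that the test screens out the set.

The remaining bounds use drills. A *drill* repeats one task until a stopping condition is met, at which point it is *cleared*. In each drill below, changing failures to successes never delays clearing. Suppose we have a random finite list of drills whose expected total clearing time under $\tau$ is at most $t$. Work through the list, and pass the agent if all drills are cleared within $\lceil t/\varepsilon\rceil$ periods. This test is monotone, with one item for each possible attempt in each drill. By Markov's inequality, $\tau$ passes with probability at least $1-\varepsilon$. It therefore suffices to find lists that the relevant types would complete with probability at most $\varepsilon$, even with unlimited time.

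*Drills for (i).* Let $\bar k=\lceil\log_2(2T/\kappa)\rceil$. For $1\le k\le\bar k$, define drill $(q,k)$ whenever there is $x\in(0,\tau(q))$ with $\delta(x,\tau(q))=2^{-k}$. The drill repeats $q$ until the likelihood ratio $L$ of $x$ against $\tau(q)$ is at most $1/2$.

Under $\tau$, Markov's inequality applied to $\sqrt L$ shows that the drill is uncleared after $j$ attempts with probability at most $\sqrt2(1-2^{-k})^j$. Its expected length is thus at most $2^{k+1}$.

If $\delta_\theta(q)\ge2^{-k}$, then $x$ exists and $\theta(q)\le x$, since $\delta(\cdot,\tau(q))$ is continuous and decreasing on $(0,\tau(q)]$. In this case $1/L$ is a nonnegative supermartingale under $\theta$. The probability that $\theta$ ever clears the drill is therefore at most $1/2$.

Include an independent Poisson number of copies of each drill $(q,k)$, with mean $Bw(q)2^{-k}$, where $B=4\log(1/\varepsilon)/\kappa$. The expected total time under $\tau$ is at most $2BT\bar k$. For $y\in[0,1]$, the sum of $2^{-k}$ over those $k\in\{1,\dots,\bar k\}$ with $2^{-k}\le y$ is at least $y-2^{-\bar k}$. Hence the number of drills in the list with $\delta_\theta(q)\ge2^{-k}$ is Poisson with mean at least

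$$B(H_\theta-T2^{-\bar k})\ge B\kappa/2=2\log(1/\varepsilon).$$

It follows that $\theta$ clears them all with probability at most $\varepsilon$.

*Drills for (ii).* For each task with $\phi=1-\tau(q)\le1/4$, let $X_j$ be the number of failures in the first $j$ attempts minus $2\phi j$. The drill is cleared when $X_j<0$.

Under $\tau$, the drift of $X$ is $-\phi$, and the stopped process is at least $-2\phi$. By optional stopping, the expected length is at most $2$.

If $q$ is conspicuous for $\theta$, then $e^{-X_j}$ is a supermartingale under $\theta$, because $e^{2\phi}(1-4\phi(1-e^{-1}))\le1$. After an initial failure $X_1\ge1/2$, so the drill is then cleared with probability at most $e^{-1/2}<2/3$. Thus $\theta$ never clears it with probability at least $(1-\theta(q))/3$.

Include an independent Poisson number of copies with mean $Bw(q)$, where now $B=3\log(1/\varepsilon)/\beta$. The expected total time under $\tau$ is at most $2BT$, and $\theta$ completes the list with probability at most $e^{-BJ_\theta/3}\le\varepsilon$. □

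**Lemma 5.** *Suppose $\rho$ has $r$ stages and $p_\theta(\rho)\le p_\tau(\rho)-\varepsilon$ for every $\theta\in\mathcal D$. Then there is a monotone test of length $O(T\Lambda_r(m))$ that $\tau$ passes with probability at least $1-3\varepsilon$ and each $\theta\in\mathcal D$ passes with probability at most $\varepsilon$.*

*Proof.* Consider first $r=\infty$. We claim that

$$H_\theta\ge\varepsilon^3/16\qquad\text{for every }\theta\in\mathcal D. \tag{8}$$

Let $x=\varepsilon^2/8$. Interrupt $\rho$ just before the running sum of $\delta_\theta(q_t)$ would exceed $x$. Under $\tau$, this happens with probability at most $H_\theta/x$.

For each deterministic test in the support, the affinity $\sum_h\sqrt{P_\theta(h)P_\tau(h)}$ of the interrupted experiment is at least $1-x$. This follows by backward induction on the remaining allowance $x'$, using $(1-y)(1-(x'-y))\ge1-x'$ for $0\le y\le x'$. Total variation distance is at most the square root of one minus the squared affinity, and hence at most $\sqrt{2x}=\varepsilon/2$. Considering the event that the agent passes without interruption, we obtain

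$$p_\theta(\rho)\ge p_\tau(\rho)-H_\theta/x-\varepsilon/2 .$$

This proves (8), and Lemma 4(i) completes this case.

Now let $r$ be finite. Set

$$\eta=\frac{\varepsilon}{6r},\qquad\kappa=\frac{\eta}{360}\log^{(r)}m,\qquad A_0=1,\qquad A_s=\frac{A_{s-1}}\eta\exp\Big(\frac{18\kappa A_{s-1}}\eta\Big).$$

We have $A_s\le(\log^{(r-s)}m)^{1/10}$ for $1\le s\le r-1$. Indeed, $A_1=(\log^{(r-1)}m)^{1/20}/\eta$. If the bound holds at $s$ and $x=\log^{(r-s)}m$, then $\kappa\le\log x$, so $A_{s+1}\le\exp(O(x^{1/10}\log x))\le e^{x/10}$. In particular,

$$A:=A_{r-1}\le(\log m)^{1/10}.$$

By Lemma 4, the members of $\mathcal D$ with $H_\theta\ge\kappa$ can be screened out in $O(T\Lambda_r(m))$ periods, and those with $J_\theta\ge\eta/A$ in $O(TA)$ periods. Let $\mathcal D'$ consist of the remaining members. We show in three steps that $\mathcal D'$ can be screened out in $O(TA^2)$ periods. Since $A^2=O(\Lambda_r(m))$, requiring the agent to pass all three tests then proves the lemma.

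*Step 1: Likelihood ratios stay small until the last block.* Fix $\theta\in\mathcal D'$. Histories here include the draw of the deterministic test. Let $L_s$ be the likelihood ratio of $\theta$ against $\tau$ after $s$ blocks, and let $\mathcal E_s$ be the event that $L_j\le A_j$ for all $j\le s$. For any nonnegative $X$ determined before block $s$,

$$\mathbb E_\theta[\mathbf 1_{\mathcal E_{s-1}}X]\le A_{s-1}\mathbb E_\tau X. \tag{9}$$

By (9) and the definition of $\mathcal D'$, each of the following events occurs together with $\mathcal E_{s-1}$ with $P_\theta$-probability at most $\eta$:

(a) the sum of $\delta_\theta(q)$ over block $s$ exceeds $\kappa A_{s-1}/\eta$;

(b) the agent fails a conspicuous task in block $s$.

At a task that is not conspicuous, the one-period likelihood ratio $l$ is at most $4$. Therefore

$$\mathbb E_\theta l=1+\mathbb E_\tau(l-1)^2\le1+9\,\mathbb E_\tau(\sqrt l-1)^2=1+18\delta_\theta(q).$$

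Event (a) is determined before block $s$. If it does not occur, the product of these ratios over the block has conditional mean at most $\exp(18\kappa A_{s-1}/\eta)$, so it exceeds $A_s/A_{s-1}$ with conditional probability at most $\eta$. If (b) does not occur, the conspicuous tasks contribute a factor of at most $1$. Thus $P_\theta(\mathcal E_{s-1}\setminus\mathcal E_s)\le3\eta$, and

$$P_\theta(\mathcal E_{r-1})\ge1-\varepsilon/2. \tag{10}$$

*Step 2: The blocks assigned to $\tau$ separate $\theta$ from $\tau$.* Let $\Phi_s$ be the probability of passing, given the history after $s$ blocks, if the agent has ability $\tau$ from then on. This function does not depend on $\theta$. The mean of $\Phi_0$ is $p_\tau(\rho)$, and $\Phi_r$ is the verdict. Define

$$\Delta_s^\theta=\Phi_{s-1}-\mathbb E_\theta[\Phi_s\mid\text{history before block }s].$$

The sum $\sum_{s=1}^r\mathbf 1_{\mathcal E_{s-1}}(\Phi_{s-1}-\Phi_s)$ telescopes to $\Phi_0-\Phi_j$ for a random index $j$ that equals $r$ on $\mathcal E_{r-1}$. By (10), its expectation under $\theta$ is at least $p_\tau(\rho)-p_\theta(\rho)-\varepsilon/2\ge\varepsilon/2$. Applying (9) to $(\Delta_s^\theta)^+$ gives

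$$\sum_{s=1}^r\mathbb E_\tau(\Delta_s^\theta)^+\ge\frac{\varepsilon}{2A}. \tag{11}$$

*Step 3: A monotone verdict achieves the separation.* Put $\alpha=\varepsilon/(2rA)$, and let $\nu$ be any distribution on $\mathcal D'$. By (11), there are an index $s$ and a history before block $s$ at which $\sum_\theta\nu(\theta)(\Delta_s^\theta)^+\ge\alpha$.

Consider the list of tasks in this block. For a vector $x$ of outcomes on the list, let $l_\theta(x)$ be the likelihood ratio of $\theta$ against $\tau$, and put

$$g(x)=\sum_{\theta:\ \Delta_s^\theta>0}\nu(\theta)\big(1-l_\theta(x)\big),\qquad\psi(x)=\mathbf 1\{g(x)\ge0\}.$$

Both functions are nondecreasing, because $\theta\le\tau$. With expectations taken over this block alone,

$$\sum_\theta\nu(\theta)\big(\mathbb E_\tau\psi-\mathbb E_\theta\psi\big)\ \ge\ \mathbb E_\tau[\psi g]\ \ge\ \mathbb E_\tau[\Phi_sg]\ =\ \sum_\theta\nu(\theta)(\Delta_s^\theta)^+\ \ge\ \alpha .$$

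The first inequality drops terms that are nonnegative by Lemma 1. The second uses $0\le\Phi_s\le1$.

There are finitely many lists of at most $T$ tasks with nondecreasing verdicts in $\{0,1\}$. Since $\nu$ was arbitrary, the minimax theorem provides a lottery $\hat\rho$ over these tests such that $p_\tau(\hat\rho)-p_\theta(\hat\rho)\ge\alpha$ for every $\theta\in\mathcal D'$.

Run $\hat\rho$ independently $\lceil2\alpha^{-2}\log(1/\varepsilon)\rceil$ times, and pass the agent if his average verdict is at least $p_\tau(\hat\rho)-\alpha/2$. By Hoeffding's inequality, this screens out $\mathcal D'$ in $O(TA^2)$ periods. □

**Proof of Theorem 2.** Let $\tau$ be the reference ability, and write $\bar p=p_\tau(\rho)$. Apply Lemma 5 to the bad types with $p_{\theta_j}(\rho)\le\bar p-\varepsilon$, and call the resulting test $\rho_1$.

Next, interchange success with failure and passing with failing. This preserves both the number of stages and monotonicity of a test, and replaces each ability $\theta$ by $1-\theta$. Applying Lemma 5 after this interchange, and then reversing it, gives a monotone test $\rho_2$ of length $O(T\Lambda_r(m))$. The reference ability passes $\rho_2$ with probability at most $3\varepsilon$. Every good type with $p_{\theta_i}(\rho)\ge\bar p+\varepsilon$ passes it with probability at least $1-\varepsilon$.

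Let $\rho'$ run $\rho_1$ and $\rho_2$ independently. If their verdicts are $f_1$ and $f_2$, it issues the verdict

$$f_1\big(f_2+(1-f_2)\bar p\big).$$

This test is monotone, so $v_i(\rho')=p_{\theta_i}(\rho')$ for every type by Lemma 1.

By Lemma 1 again, each good type passes $\rho_1$ with probability at least $1-3\varepsilon$. If $p_{\theta_i}(\rho)\ge\bar p+\varepsilon$, he passes $\rho'$ with probability at least $1-4\varepsilon$. Otherwise he passes with probability at least $(1-3\varepsilon)\bar p\ge p_{\theta_i}(\rho)-4\varepsilon$.

Similarly, each bad type passes $\rho_2$ with probability at most $3\varepsilon$. If $p_{\theta_j}(\rho)\le\bar p-\varepsilon$, he passes $\rho'$ with probability at most $\varepsilon$. Otherwise he passes with probability at most $3\varepsilon+\bar p\le p_{\theta_j}(\rho)+4\varepsilon$.

Carrying out the construction with $\varepsilon/4$ in place of $\varepsilon$ proves the theorem. □
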